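# On Sparse Variational Methods with Inducing Variables Chosen by the Latent Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Matthews et al. (2016) showed that any deterministic function of a Gaussian process is a legitimate inducing variable. Those in use are, to our knowledge, all linear. We ask whether nonlinear ones can be tractable, and whether they achieve anything that linear ones cannot. Letting each inducing location depend on the inducing values already read gives a nonlinear augmentation with a Gaussian conditional prior and an objective of the usual form. Every augmentation with affine level sets can be simulated in this way at quadratic cost. For a conjugate likelihood the construction saves at most one variable. For a logistic likelihood we give problems with $N$ observations on which $O(\log^3N)$ such points beat every choice of $N/2$ interdomain variables. Finally we determine the optimal KL exponents for level set Cox processes with Matérn priors. For smoothness $\nu\ge1$, the new points double the exponent of the best interdomain approximation in the plane, and on the line they replace polynomial by stretched exponential convergence.

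## 1 Introduction

The inducing point method of Titsias (2009) is a standard route to scalable inference with Gaussian processes. Matthews et al. (2016) identified its objective as a Kullback-Leibler divergence between stochastic processes. They proved that this interpretation survives whenever the inducing variables are a deterministic function of the whole latent process. Their examples are point evaluations and the interdomain variables of Lázaro-Gredilla and Figueiras-Vidal (2009). Both are linear, but the theorem asks only for measurability.

We need some notation to state the question this raises. Let $X$ be a compact metric space, possibly finite, and let the prior $P=\mathcal{GP}(m,k)$ be a Gaussian measure on $\Omega=C(X)$. Unmarked expectations are under $P$. The log likelihood $\ell(f)=\log L(Y|f)$ is assumed integrable and bounded above. The marginal likelihood is $L(Y)=\mathbb Ee^\ell$ and the posterior is $\hat P$.

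A *deterministic augmentation* is a measurable map $h$ from $\Omega$ to a Euclidean space. Its variational family consists of the measures $Q$ for which $dQ/dP$ is a function of $h(f)$. Writing $Q_h,P_h$ for the laws of $h(f)$, we have

$$\mathrm{KL}[Q\|\hat P]=\mathrm{KL}[Q_h\|P_h]-\mathbb E_Q\,\ell+\log L(Y).\tag{1}$$

Put $\ell_h=\mathbb E[\ell\,|\,h]$. Since $\mathbb E_Q\ell=\mathbb E_Q\ell_h$, the minimizer has $dQ/dP\propto e^{\ell_h}$, as in Hensman et al. (2015). The minimum is

$$\mathcal K(h)=\log\mathbb Ee^{\ell}-\log\mathbb Ee^{\ell_h}.\tag{2}$$

By Jensen's inequality, appending variables to $h$ cannot increase $\mathcal K(h)$. We shall also use

$$\frac{\mathcal G(h)}{\mathbb Ee^{\ell}}\le\mathcal K(h)\le\frac{\mathcal G(h)}{\mathbb Ee^{\ell_h}},\qquad \mathcal G(h):=\mathbb Ee^\ell-\mathbb Ee^{\ell_h}=\mathbb E\big[e^\ell-e^{\ell_h}-e^{\ell_h}(\ell-\ell_h)\big].\tag{3}$$

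All our results concern this free-form optimum. The lower bounds therefore also hold when $Q_h$ is restricted to be Gaussian.

A *fixed scheme* of size $M$ consists of $M$ variables in the $L^2(P)$-closed linear span of the $f(x)-m(x)$. This covers inducing points, interdomain integrals and Hilbert space features. Let $\mathcal K^{\rm fix}_M$ be the infimum of $\mathcal K$ over fixed schemes, chosen with full knowledge of the data. Our question is whether a tractable nonlinear augmentation of the same size can do substantially better.

It can. We read the inducing variables one at a time, and let the values read so far decide where to look next. Different draws from $Q$ then use different inducing points. This pays when the posterior is uncertain about *where* the function needs to be resolved.

The closest theoretical work concerns fixed schemes in the conjugate case. Burt et al. (2020) give rates and a spectral lower bound. Xun (2026) shows that linear variables chosen after seeing the data reach that bound with one extra variable. Inducing locations have been made random (Rossi et al., 2021; Uhrenholt et al., 2021) and input dependent (Jafrasteh et al., 2022), but in those methods, as in greedy selection, they are not functions of $f$. Titsias (2025) and Bui et al. (2025) tighten the bound by altering the conditional prior, which we leave intact.

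Sequential observation of Gaussian processes is classical in information-based complexity, where the conditional law in Proposition 1 and the futility of adaption for linear problems are well known (Traub et al., 1988). Our Cox process example leads to the estimation of an excursion volume, for which see Vazquez and Piera Martinez (2006) and Bect et al. (2012). On the line, rates for equispaced observations of Brownian and fractional Brownian paths appear in Ngo and Ogawa (2011) and Altmeyer (2021). The benefit of refining near a boundary is familiar from active learning (Castro et al., 2005). What we add is the variational use of sequential observation, lower bounds against all fixed linear functionals, and matching exponents for fixed schemes and sequential points.

Section 2 describes the construction for a finite index set and settles the conjugate case. Section 3 passes to infinite index sets and shows how general the construction is. Section 4 proves the two separations, which are the main results.

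## 2 Finite index set case

### 2.1 Sequential augmentation

Let $X$ be finite. A *sequential scheme* of size $M$ is a map $h(f)=(u_1,\dots,u_M)$ with $u_j=\lambda_j(f)$, where the linear functional $\lambda_j$ is a Borel function of $u_1,\dots,u_{j-1}$. It is a *point scheme* if every $\lambda_j$ is a point evaluation. For instance, we may read $f(z_1)$, and then read $f(z_2)$ or $f(z_3)$ according to its sign. Write $\mathcal K^{\rm seq}_M$ and $\mathcal K^{\rm pt}_M$ for the infima of $\mathcal K$ over the two classes.

Starting from $m_0=m$ and $k_0=k$, define

$$\begin{gathered}\sigma_j^2=(\lambda_j\otimes\lambda_j)k_{j-1},\qquad v_j(x)=\frac{\lambda_j(k_{j-1}(x,\cdot))}{\sigma_j},\qquad \varepsilon_j=\frac{u_j-\lambda_j(m_{j-1})}{\sigma_j},\\ m_j=m_{j-1}+\varepsilon_jv_j,\qquad k_j=k_{j-1}-v_j\otimes v_j.\end{gathered}\tag{4}$$

No update is made when $\sigma_j=0$. A scheme that finishes early can thus be padded with repeated readings.

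**Proposition 1.** *Given $h(f)$, the prior is $\mathcal{GP}(m_M,k_M)$. If the $\sigma_j$ are always positive, then $\varepsilon\sim\mathcal N(0,I_M)$ under $P$, and the member of the variational family under which $\varepsilon$ has law $q$ satisfies*

$$\mathrm{KL}[Q\|\hat P]=\mathrm{KL}[q\|\mathcal N(0,I_M)]-\mathbb E_{\varepsilon\sim q}\,\mathbb E_{\mathcal{GP}(m_M,k_M)}\,\ell+\log L(Y).\tag{5}$$

*Proof.* Suppose that the law of $f$ given $u_1,\dots,u_{j-1}$ is $\mathcal{GP}(m_{j-1},k_{j-1})$. Under this law $\lambda_j$ is not random. If $\sigma_j=0$, then $u_j$ is almost surely constant and nothing changes. Otherwise $\varepsilon_j$ is standard normal, and $f-m_j$ is a centred Gaussian process with kernel $k_j$, uncorrelated with and hence independent of $\varepsilon_j$. This completes the induction and shows that $\varepsilon_j$ is independent of its predecessors. The map $u\mapsto\varepsilon$ is triangular and invertible, so (5) is (1) in new coordinates. ∎

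The approximation is a mixture of sparse Gaussian processes with different inducing points, yet no mixture entropy has to be estimated. Besides running the rule, a Monte Carlo sample of (5) needs the incremental Cholesky factorization (4) and, for a factorizing likelihood, the usual one dimensional expectations. Any parameters of the rule are variational parameters.

### 2.2 There is almost no gain for a conjugate likelihood

Whiten the prior so that $f\sim\mathcal N(0,I)$. A Gaussian log likelihood is quadratic with Hessian $-A$, where $A$ has eigenvalues $\alpha_1\ge\alpha_2\ge\dots\ge0$. Let $\tau_M=\frac12\sum_{i>M}\{\alpha_i-\log(1+\alpha_i)\}$.

**Proposition 2.** $\mathcal K^{\rm fix}_{M+1}\le\tau_M\le\mathcal K^{\rm seq}_M$.

The first inequality is Xun's (2026, Theorem 3.1). The second extends the bound of Burt et al. (2020) to sequential schemes.

*Proof.* Given $h$, both $P$ and $Q$ are standard normal on an affine subspace of codimension at most $M$. There the conditional posterior is Gaussian with precision $I+A_h$, where $A_h$ is the compression of $A$. By the chain rule for KL-divergences,

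$$\mathrm{KL}[Q\|\hat P]\ge\tfrac12\mathbb E_Q\{\operatorname{tr}A_h-\log\det(I+A_h)\}.$$

Cauchy's interlacing theorem bounds this below by $\tau_M$.

For the first inequality, let $\mu$ be the posterior mean and $A'$ the truncation of $A$ to its $M$ leading eigenvectors. The measure $\mathcal N(\mu,(I+A')^{-1})$ has divergence $\tau_M$. Its density with respect to $P$ depends only on the components of $f$ along those eigenvectors and $\mu$. ∎

## 3 Infinite index set case

### 3.1 The conditional prior remains Gaussian

For general $X$ we take each $\lambda_j$ in the dual space $\Omega^*$ of finite signed measures. We require $\lambda_j(f)$ to be jointly Borel in $(u_1,\dots,u_{j-1},f)$. The proof of Proposition 1 conditions on one scalar at a time and uses no Lebesgue measure on $\Omega$, so it holds verbatim.

### 3.2 Every affine augmentation can be made sequential

The support of a Gaussian measure is an affine subspace. In looking for other augmentations with Gaussian conditionals, it is therefore natural to consider those with affine level sets. Call a Borel map $h$ *affine of size $M$* if there are $\lambda^f_1,\dots,\lambda^f_M\in\Omega^*$, with $\lambda_i^f(g)$ jointly Borel in $(f,g)$, such that for all $f,g$,

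$$h(g)=h(f)\iff\lambda_i^f(g)=\lambda_i^f(f)\ \text{ for }i=1,\dots,M.$$

No order of reading is assumed, and the functionals may depend on all of $f$.

**Theorem 3.** *Let $P$ have full support and let $h$ be affine of size $M$. Then $h$ is a Borel function of a sequential scheme $h'$ of size $M(M+1)/2$. Hence $\mathcal K(h')\le\mathcal K(h)$ for every likelihood. If the $\lambda_i^f$ are point evaluations, $h'$ is a point scheme.*

The proof adapts the conversion of certificates into decision trees (Blum and Impagliazzo, 1987).

*Proof.* Let $V(f)$ be the span of the $\lambda_i^f$. At any stage, let $W$ be the span of the functionals read and $F$ the set of functions consistent with the readings. For $f\in F$ define the deficit

$$\delta(f)=\dim(V(f)+W)-\dim W.$$

Initially $\delta\le M$. By full support, a functional has positive conditional variance exactly when it lies outside $W$. The current conditional mean $\bar m$ belongs to $F$, by (4).

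In one round we go through $\lambda_1^{\bar m},\dots,\lambda_M^{\bar m}$, holding $\bar m$ fixed, and read each one that still has positive conditional variance. This is a Borel rule. It costs $\delta(\bar m)$ readings and replaces $W$ by $W'=V(\bar m)+W$.

Let $f$ be consistent with all readings so far. If $h(f)=h(\bar m)$, then $V(f)=V(\bar m)$ and the new deficit of $f$ is zero.

Suppose instead that $h(f)\ne h(\bar m)$. Then $(V(f)+W)\cap W'$ strictly contains $W$. For otherwise evaluation at $f$ on $V(f)+W$ and evaluation at $\bar m$ on $W'$ would agree on the intersection, and so extend to a linear form on the sum. Every linear form on a finite dimensional subspace of $\Omega^*$ is evaluation at some $g\in\Omega$. This would give $h(f)=h(g)=h(\bar m)$.

Thus each round lowers every positive deficit. After $M$ rounds and at most $M+(M-1)+\dots+1$ readings, all deficits vanish. Then $h$ is constant on $F$ and equals its value at the final conditional mean. ∎

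Some increase in size is necessary. On $\mathbb R^3$ the level sets of $h(f)=(f_1+if_2)/(1+if_3)$ are lines, no two of them parallel. This map is affine of size two, but two sequential readings cannot determine it.

## 4 Examples

Below, $\varphi$ and $\Phi$ are the standard normal density and distribution function. The positive constants $c,C$ may change from line to line.

### 4.1 Classification with a rare class

Proposition 2 fails badly for log-concave likelihoods. Let $x_1,\dots,x_N$ be unit vectors in $\mathbb R^p$ with $|\langle x_i,x_j\rangle|\le1/\log N$ for $i\ne j$. Random signs and Hoeffding's inequality show that such vectors exist for $p=\lceil4\log^3N\rceil$. Define $t>0$ by $\varphi(t)/(2t)=1/N$, and set

$$f_i=g_i+\eta_i,\qquad g_i=2t\langle w,x_i\rangle-2t^2,$$

where $w\in\mathbb R^p$ and $\eta\in\mathbb R^N$ are independent standard normal vectors. This is a linear plus white kernel with a constant mean. The index set comprises the $N$ data sites and $p$ further sites carrying $w$.

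Let $\ell=-\sum_i\psi(f_i)$. The choice $\psi(s)=\log(1+e^s)$ is logistic classification with no positive label observed. The choice $\psi(s)=e^s$ is Poisson regression with no events observed. The geometry is modelled on the random polytopes of Nazarov (2003).

**Theorem 4.** *There are absolute constants $c,C,N_0$ such that, for $N\ge N_0$ and either likelihood, these data have probability $L(Y)\ge c$, and*

$$\mathcal K^{\rm pt}_{p+n}\le Cn^{-1/2}\quad(1\le n\le N),\qquad\qquad\mathcal K^{\rm fix}_M\ge c\quad(M\le N/2).$$

*Proof.* For large $N$ we have $1\le t^2\le2\log N$. The density of $g_i$ at $s$ is

$$N^{-1}e^{-s/2-s^2/(8t^2)}\le N^{-1}e^{-s/2}.\tag{6}$$

Conditioning on a value of $g_i$ in $[0,1]$ moves the mean of any other $g_j$ by at most $(1+2t^2)/\log N\le5$. It multiplies the variance by a factor in $[1/4,1]$. The conditional density is therefore at most $25N^{-1}e^{-s/2}$, and the conditional probability that $\sum_{j\ne i}e^{g_j}>B$ is at most

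$$25\int\min(1,e^s/B)\,e^{-s/2}\,ds=100/\sqrt B.$$

The same bound holds for the full sum without conditioning. Take $B=200^2$ and let $G=\{\sum_je^{g_j}\le B+3\}$. Since $P(g_i\in[0,1])\ge1/(2N)$,

$$P(G)\ge\tfrac12,\qquad P(G,\ g_i\in[0,1])\ge\tfrac1{4N}.\tag{7}$$

As $0\le\psi(s)\le e^s$, we have $\mathbb E[\ell|w]\ge-C$ on $G$. Hence $1\ge\mathbb Ee^\ell\ge\mathbb Ee^{\ell_h}\ge c$ whenever $h$ determines $w$.

*The sequential scheme.* Read $w$, and then $f_i$ at the $n$ sites with the largest $g_i$. Let $\ell'\le0$ be the contribution of these sites to $\ell$, and let $U$ be the sum of $e^{g_i}$ over the others. Then $\ell\le\ell'$ and $\ell_h\ge\ell'-\sqrt e\,U$, so

$$\mathcal G(h)\le\mathbb E\min(1,\sqrt e\,U).$$

By (6), the expected number of $g_i$ above $-\log n$ is at most $2\sqrt n$. There are more than $n$ with probability at most $2/\sqrt n$. Outside that event $U\le\sum_ie^{g_i}1\{g_i\le-\log n\}$, a sum with mean at most $2/\sqrt n$. Thus $\mathcal G(h)\le6/\sqrt n$, and (3) gives the upper bound.

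*Fixed schemes.* Append $w$ to the scheme. It then carries the same information as $(w,\Pi\eta)$, where $\Pi$ is a nonrandom orthogonal projection of rank at most $M$. Given $w$, the second Hermite component of $\ell$ is

$$-\tfrac12(\eta^\top D\eta-\operatorname{tr}D),\qquad D=\operatorname{diag}(d_i),\quad d_i=\mathbb E[\psi''(f_i)|w].$$

Conditioning on $\Pi\eta$ preserves Hermite degree and replaces $D$ by $\Pi D\Pi$. Hence

$$\mathbb E[(\ell-\ell_h)^2|w]\ge\tfrac12\|D-\Pi D\Pi\|_F^2\ge\tfrac12\|(I-\Pi)D\|_F^2=\tfrac12\sum_i(1-\Pi_{ii})d_i^2.$$

Now $d_i\ge c$ when $g_i\in[0,1]$, and $\sum_i(1-\Pi_{ii})\ge N/2$. So (7) gives $\mathbb E[(\ell-\ell_h)^2;G]\ge c_1$ for an absolute $c_1>0$.

Let $Z=\max(|\ell|,|\ell_h|)$, which dominates $|\ell-\ell_h|$ because both are nonpositive. Minkowski's and Jensen's inequalities give $\mathbb E[Z^4;G]\le C$. We may therefore fix an absolute $R$ with $\mathbb E[Z^2;G,Z>R]\le c_1/2$. By (3) and Taylor's theorem,

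$$\mathcal K(h)\ge\mathcal G(h)\ge\tfrac12e^{-R}\,\mathbb E[(\ell-\ell_h)^2;G,Z\le R]\ge\tfrac14e^{-R}c_1.\qquad∎$$

For any one draw of $w$, only a few sites matter. A fixed scheme has to provide for all the sites that might.

### 4.2 Level set Cox process posteriors

We turn to a likelihood that depends on the whole function. Let $X=[0,1]^d$, and let $P$ be a centred Matérn process with unit variance, any lengthscale and smoothness $\nu>0$. Events follow a Poisson process with intensity $\rho(f(x))$. Here $\rho$ equals $\rho_+$ on $(0,\infty)$ and $\rho_-$ elsewhere, for distinct positive constants $\rho_\pm$. This is a level set Cox process (Myllymäki and Penttinen, 2010; Hildeman et al., 2018). For a set $Y$ of $N$ events,

$$\ell(f)=\sum_{y\in Y}\log\rho(f(y))-\rho_--(\rho_+-\rho_-)S,\qquad S=\int_X1\{f(x)>0\}\,dx.$$

Put $a=\min(\nu,1)$ and $\beta=d-a+2\nu$.

**Theorem 5.** *Fix the model and any data set $Y$. As $M\to\infty$:*

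1. $\mathcal K^{\rm fix}_M=M^{-\beta/d+o(1)}$.
2. *If $a<d$, then* $\mathcal K^{\rm pt}_M=M^{-\beta/(d-a)+o(1)}$.
3. *If $a=d$, that is $d=1$ and $\nu\ge1$, then* $\mathcal K^{\rm pt}_M\le C\exp(-cM^{1/5})$.

In effect, the dimension $d$ of the domain is replaced by the dimension $d-a$ of the zero set of $f$. Some common cases follow, with factors $M^{o(1)}$ omitted.

| Domain | Prior | Best fixed variables | Sequential points |
|---|---|---|---|
| Line | Matérn 1/2 | $M^{-3/2}$ | $M^{-3}$ |
| Line | Matérn 3/2 | $M^{-3}$ | at most $Ce^{-cM^{1/5}}$ |
| Plane | Matérn 3/2 | $M^{-2}$ | $M^{-4}$ |
| Plane | Matérn 5/2 | $M^{-3}$ | $M^{-6}$ |

The rest of the section gives the proof. Since $\ell$ is bounded, (3) shows that $\mathcal K(h)$ lies between constant multiples of $\mathbb E(\ell-\ell_h)^2$. Appending the $N$ values $f(y)$ to a scheme does not increase $\mathcal K$ and does not affect the rates. It therefore suffices to prove the three claims for

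$$e(h)=\mathbb E\operatorname{Var}(S\,|\,h).$$

#### 4.2.1 Properties of the prior

Partition $X$ into closed cubes $T$ of side $b$, with lower corners $z_T$, where $1/b$ is an integer. Write $\Lambda=\log(1/b)$. The kernel is positive and decreases with distance. With its expansion at the origin this gives, for $b\le1/2$,

$$0<k(x,y)\le1-c|x-y|^{2a}\ \text{ on }X\times X,\qquad k\ge1-Cb^{2a}\Lambda\ \text{ on }T\times T.\tag{8}$$

The reproducing kernel Hilbert space $H$ of $k$ on $\mathbb R^d$ is the Sobolev space $H^s$, $s=\nu+d/2$, with an equivalent norm (Wendland, 2005, Corollary 10.13). We draw two groups of consequences.

*Interpolation.* Let $I_T$ be tensor product polynomial interpolation, of degree $\lceil s\rceil$ in each variable, on equispaced *nodes* of $T$ that include its corners. On the unit cube, the Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional $s$) and Sobolev embedding bound the $C^{a/2}$ norm of the interpolation error by a constant times the $H^s$ seminorm. Squared seminorms are superadditive over cubes. Rescaling therefore gives

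$$\sum_T\sup_T|v-I_Tv|^2\le Cb^{2\nu}\|v\|_H^2.\tag{9}$$

The standard deviation of a linear functional of $f$ is its dual norm on $H$. So $b^{-\nu}(f-I_Tf)$, rescaled to the unit cube, has increments with standard deviation at most $C|x-y|^{a/2}$. It vanishes at a corner. Dudley's entropy bound and Gaussian concentration yield

$$P\big(\sup_T|f-I_Tf|>tb^\nu\big)\le Ce^{-ct^2}\qquad(t>0).\tag{10}$$

*Bumps.* Fix a smooth $\chi$ that is positive on the open unit cube and zero elsewhere. Set $\chi_T(x)=c_0b^\nu\chi((x-z_T)/b)$. Since the supports do not overlap,

$$\Big\|\sum_T\gamma_T\chi_T\Big\|_{H^n}^2\le C_nc_0^2\,b^{2s-2n}\sum_T\gamma_T^2$$

for integers $n\ge0$. By the Sobolev interpolation inequality, $\|\sum\gamma_T\chi_T\|_H^2\le\sum\gamma_T^2$ for a small constant $c_0$. Thus $\tilde k=k-\sum_T\chi_T\otimes\chi_T$ is a covariance. On an enlarged probability space we can write

$$f=g+\sum_T\xi_T\chi_T,\tag{11}$$

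with $g\sim\mathcal{GP}(0,\tilde k)$ and standard normal $\xi_T$, all independent. A single bump centred at $x$ shows in the same way that, for points of $X$,

$$\operatorname{Var}\big(f(x)\,|\,f(z_1),\dots,f(z_n)\big)\ge c\min_i|x-z_i|^{2\nu}.\tag{12}$$

#### 4.2.2 The lower bounds

Take $b$ small and use (11). For $x$ inside $T$, let $\pi_x=\varphi(g(x)/\chi_T(x))/\chi_T(x)$ be the conditional density of $f(x)$ at zero given $g$. Then

$$\theta_T:=\mathbb E[\xi_TS\,|\,g]=\int_T\chi_T(x)\pi_x\,dx.$$

Adding independent noise to $g(x)$ and $g(y)$ to restore unit variances identifies the moments of $\pi$ as Gaussian densities at the origin:

$$\mathbb E\pi_x=\frac1{\sqrt{2\pi}},\qquad\mathbb E\pi_x\pi_y=\frac1{2\pi\sqrt{1-\tilde k(x,y)^2}}.\tag{13}$$

Note that $\tilde k$ also satisfies (8). It differs from $k$ only within cubes, where it is smaller by at most $Cb^{2\nu}$.

*Fixed schemes.* Together with $g$, a fixed scheme reveals $\Pi\xi$ for a nonrandom orthogonal projection $\Pi$ of rank at most $M$. Given $g$, the variable $\theta^\top(I-\Pi)\xi$ is independent of $\Pi\xi$. Its variance and its covariance with $S$ both equal $\|(I-\Pi)\theta\|^2$. By Cauchy–Schwarz, and then by expanding (13),

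$$e(h)\ge\mathbb E\|(I-\Pi)\theta\|^2=\frac1{2\pi}\sum_{n\ge0}\binom{2n}n4^{-n}\operatorname{tr}\big((I-\Pi)B^{(n)}\big),$$

where $B^{(n)}_{TT'}=\iint\chi_T(x)\chi_{T'}(y)\tilde k(x,y)^{2n}\,dx\,dy$. Each $B^{(n)}$ is positive semidefinite by the Schur product theorem. We may thus keep only the terms with $n_0\le n\le2n_0$, where $n_0=\lceil b^{-2a}/\Lambda\rceil$.

For these $n$, (8) gives $\tilde k^{2n}\ge c$ on each $T\times T$, so $\operatorname{tr}B^{(n)}\ge cb^{2\nu+d}$. The operator norm of $B^{(n)}$ is at most its largest row sum, hence at most

$$Cb^{2\nu+d}\int_{\mathbb R^d}e^{-cn_0|y|^{2a}}dy\le Cb^{2\nu+2d}\Lambda^{d/(2a)}.$$

If $M\le cb^{-d}\Lambda^{-d/(2a)}$, then $\Pi$ removes at most half of each trace. The retained coefficients sum to at least $c\sqrt{n_0}$, and so

$$e(h)\ge cb^\beta\Lambda^{-1/2}.$$

We can take $b=M^{-1/d+o(1)}$. This is the lower bound in part 1.

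*Point schemes, with $a<d$.* Given $g$, a reading reveals at most one $\xi_T$. Let $\mathcal U$ be the set of cubes whose interiors are never visited. Proposition 1, applied given $g$, shows that the $\xi_T$ with $T\in\mathcal U$ remain independent standard normals. Given $g$, the variable $S$ is a sum of functions of the separate $\xi_T$. Hence

$$e(h)\ge\mathbb E\sum_{T\in\mathcal U}\theta_T^2.$$

By (8) and (13), $\mathbb E\sum_T\theta_T=c_1b^\nu$ for a constant $c_1>0$, and

$$\mathbb E\sum_T\theta_T^2\le Cb^{2\nu}\sum_T\iint_{T\times T}|x-y|^{-a}\,dx\,dy\le Cb^\beta.$$

At most $M$ cubes are visited. They contribute at most $(CMb^\beta)^{1/2}$ to $\mathbb E\sum_T\theta_T$. This is below $c_1b^\nu/3$ if $M\le cb^{a-d}$.

Call $T$ *near* if $|f(z_T)|\le b^a\Lambda$. The expected number of near cubes is at most $b^{a-d}\Lambda$. Since $f(z_T)=g(z_T)$, for $x$ inside $T$ we have

$$\mathbb E[\pi_x;\,T\text{ not near}]=(2\pi)^{-1/2}P\big(|f(z_T)|>b^a\Lambda\ \big|\ f(x)=0\big)\le C/\Lambda,$$

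by (8) and Chebyshev's inequality. So for small $b$ the cubes that are not near also contribute at most $c_1b^\nu/3$. Applying Cauchy–Schwarz to the near cubes in $\mathcal U$ gives

$$e(h)\ge\frac{(c_1b^\nu/3)^2}{b^{a-d}\Lambda}=\frac{cb^\beta}{\Lambda}.$$

Taking $b$ of order $M^{-1/(d-a)}$ proves the lower bound in part 2.

#### 4.2.3 Only cubes near the zero set need to be resolved

**Lemma 6.** *Suppose a point scheme $h$ determines a union $A$ of cubes of side $b$, all of whose nodes it has read. Suppose it also determines a number $\hat S\in[0,1]$ that equals $\int_{X\setminus A}1\{f>0\}$ with probability at least $1-3b^\beta$. Then $e(h)\le Cb^\beta\Lambda$ for small $b$.*

*Proof.* Let $\delta=b^\beta$ and $F=\int_A\Phi(f(x)/\delta)\,dx$. Since $\mathbb E|1\{f(x)>0\}-\Phi(f(x)/\delta)|\le C\delta$, we have $\mathbb E(S-\hat S-F)^2\le Cb^\beta$. It remains to bound $\mathbb E\operatorname{Var}(F|h)$.

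The Gaussian Poincaré inequality bounds a variance by the expected squared Cameron–Martin norm of the gradient (Bogachev, 1998, Section 5.5). By Proposition 1 it applies given $h$. The conditional Cameron–Martin space consists of the restrictions to $X$ of those $v\in H$ that vanish at the points read. For such $v$ we have $I_Tv=0$ whenever $T\subset A$.

The derivative of $F$ along $v$ is $\int_A\varphi_\delta(f)v$, where $\varphi_\delta$ is the $\mathcal N(0,\delta^2)$ density. By (9) and Cauchy–Schwarz,

$$\mathbb E\operatorname{Var}(F|h)\le Cb^{2\nu}\sum_T\mathbb E\Big(\int_T\varphi_\delta(f(x))\,dx\Big)^2,$$

where the sum has been extended to all cubes. By (8),

$$\mathbb E\,\varphi_\delta(f(x))\varphi_\delta(f(y))=\frac1{2\pi\sqrt{(1+\delta^2)^2-k(x,y)^2}}\le\frac C{|x-y|^a+\delta}.$$

The sum is therefore at most $C\int_{|y|\le b\sqrt d}(|y|^a+\delta)^{-1}dy\le Cb^{d-a}\Lambda$. ∎

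Taking $A=X$ uses a fixed grid of at most $Cb^{-d}$ points, and completes part 1.

#### 4.2.4 The sequential scheme

Fix an integer $R\ge2$. Cubes of level $j$ have side $b_j=R^{-j}$. The finest side is $b=b_J$, with $J$ large, and $\Lambda=\log(1/b)$ as before.

Start by visiting $X$. On visiting a cube $T$ of level $j$, read its nodes, and call it *undecided* if

$$\min_T|I_Tf|\le\Lambda b_j^\nu.$$

If it is undecided and $j<J$, visit its $R^d$ children. Let $A$ be the union of the undecided cubes of level $J$. Let $\hat S$ be the total volume of the visited, decided cubes on which $I_Tf>0$. If the budget of $M$ readings runs out, stop and put $A=\emptyset$, $\hat S=0$.

By (10) and a union bound, with probability at least $1-b^\beta$,

$$\sup_T|f-I_Tf|\le\Lambda b_j^\nu\quad\text{for every cube $T$ of every level }j\le J.\tag{14}$$

On this event $f$ has the sign of $I_Tf$ on each decided cube. Each undecided cube of level $j$ contains a point where $|f|\le2\Lambda b_j^\nu$. To apply Lemma 6, we need only find a budget that is rarely exceeded.

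*Low cubes.* Let $\Gamma\ge1$ be a constant to be chosen. Call a cube of level $j$ *low* if $|f(z_T)|\le\Gamma\Lambda b_j^\nu$, and let $F_j$ count the low cubes, visited or not. We bound $F_j$ by the moment method for local times (Berman, 1973).

Consider distinct corners $z_1,\dots,z_n$. By (12), given the values at the earlier corners, the $i$th is low with probability at most $C\Gamma\Lambda b_j^\nu\sum_{l<i}|z_i-z_l|^{-\nu}$. For $i=1$ the bound is $\Gamma\Lambda b_j^\nu$. For any corner $z'$,

$$b_j^\nu\sum_{z\ne z'}|z-z'|^{-\nu}\le C\sum_{r=1}^{1/b_j}r^{d-1-\nu}\le C\Lambda b_j^{a-d}.$$

Summing over $z_n,\dots,z_1$ in turn gives $\mathbb E\binom{F_j}n\le\mu_j^n$, with $\mu_j=C\Gamma\Lambda^2b_j^{a-d}\ge1$. Thus $\mathbb E(1+1/(2\mu_j))^{F_j}\le2$, and so $P(F_j>4t\mu_j)\le2e^{-t}$. Taking $t=(\beta+1)\Lambda$, we find that with probability at least $1-b^\beta$,

$$F_j\le C\Gamma\Lambda^3b_j^{a-d}\quad\text{for all }j\le J.\tag{15}$$

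Assume (14) and (15), and let $n_j$ count the undecided cubes of level $j$ when no budget is imposed. The number of readings is at most $C(1+R^d\sum_{j<J}n_j)$.

*Proof of the upper bound in part 2.* The points of the unit cube within distance $r$ of the zero set of a nonzero polynomial have volume at most $Cr$, where $C$ depends only on the dimension and degree (Wongkew, 1993). The zero set of a nonzero interpolating polynomial $p$ thus meets at most $C_0R^{d-1}$ children of a cube, with $C_0\ge1$ independent of $R$.

For sufficiently large $\Gamma=\Gamma(R)$, the same holds for the set $\{|p|\le3\Gamma^{-1}\sup_T|p|\}$. Otherwise, rescaling to the unit cube and normalizing, compactness would give a nonzero limit polynomial with a zero in too many closed children.

Let $T$ be undecided, of level $j$, and not low. Each undecided child contains a point where, by (14),

$$|I_Tf|\le3\Lambda b_j^\nu\le3\Gamma^{-1}\sup_T|I_Tf|.$$

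Consequently

$$n_{j+1}\le C_0R^{d-1}n_j+R^dF_j.$$

Since $a\le1$, the numbers $v_j=n_jb_j^{d-a}$ satisfy $v_0\le1$ and $v_{j+1}\le C_0v_j+C_R\Lambda^3$. A budget of

$$C_R\Lambda^5C_0^J\,b^{a-d}=C_R\Lambda^5\,b^{-(d-a)-\log C_0/\log R}$$

therefore suffices. Given $M$, take the largest affordable $J$. Lemma 6 gives

$$e(h)\le M^{-\beta/(d-a+\log C_0/\log R)+o(1)}.$$

As $R$ is arbitrary, part 2 follows.

*Proof of part 3.* Here $d=a=1$. Take $R=2$ and $r=\lceil\nu\rceil-1$. The paths are $C^r$, and the Matérn spectral density gives

$$\mathbb E\big(f^{(r)}(x)-f^{(r)}(y)\big)^2\le C|x-y|^{2(\nu-r)}\log(e/|x-y|).$$

Apply Dudley's bound, concentration and a union bound. With probability at least $1-b^\beta$, the oscillation of $f^{(r)}$ on every interval of every level $i\le J$ is at most $C\Lambda b_i^{\nu-r}$. Assume this as well.

Suppose an interval $T$ of level $i$ contains $2r+1$ undecided intervals of some level $j\ge i$. Taking alternate ones, we find $r+1$ points of $T$, at least $b_j$ apart, where $|f|\le2\Lambda b_j^\nu$. For each $l\le r$, the mean value theorem for divided differences gives a point of $T$ where

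$$|f^{(l)}|\le C\Lambda b_j^{\nu-l}\le C\Lambda b_i^{\nu-l}.$$

Using the oscillation bound for $l=r$ and integrating downwards, we obtain $\sup_T|f|\le C\Lambda b_i^\nu$. This constant does not involve $\Gamma$, so we may choose $\Gamma$ to make every such $T$ low.

An undecided interval of level $j$ is either low or contained in a maximal dyadic interval that is not low. Such a maximal interval is $X$ or a child of a low interval, and it contains at most $2r$ undecided intervals of level $j$. By (15),

$$n_j\le F_j+2r\Big(1+2\sum_{i<j}F_i\Big)\le C\Lambda^4.$$

A budget of $C\Lambda^5$ suffices, and Lemma 6 gives $e(h)\le C\Lambda e^{-\beta\Lambda}$. Taking $\Lambda$ of order $M^{1/5}$ completes the proof of Theorem 5. ∎

## 5 Conclusion

The theorem of Matthews et al. (2016) on deterministic augmentation has useful nonlinear instances. Inducing points chosen by the latent function retain the Gaussian conditional prior and the KL-divergence between processes, and sequential schemes account for all affine augmentations up to a quadratic cost. They gain almost nothing in the conjugate case. For other likelihoods they can far outperform the best interdomain variables, so the limits of linear features are not limits of the framework.

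Several questions remain. Theorem 5 holds the data fixed, with constants that depend on the number of events. We have not determined the rate of sequential *interdomain* schemes for Cox processes, and the exponent $1/5$ is not claimed to be optimal. Our rules were designed by hand, and each sample needs its own factorization. Whether good rules can be learned by optimizing (5), and when this repays its cost, is a matter for experiment.
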